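# One Frozen Fourier Layer: How to Store Linear Elliptic Hidden Physics in the First Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learnt neural operators transfer knowledge between physical systems by adapting only their first, lifting layer. Their original justification fixes a grid, assumes that the hidden parameters factor out of the equation, and uses a deep network whose width grows with the grid. We remove these three restrictions for periodic linear elliptic systems with measurable coefficients of contrast at most $\kappa$, including conduction and elasticity. A single frozen, untruncated Fourier layer and a fixed bilinear readout approximate every such solution operator to accuracy $\varepsilon$ in the operator norm of the energy space. Only the lifting layer depends on the task. Its parameters are fields bounded by one, which depend nonlocally on the coefficients. The width is at most $\exp((\kappa\log(2/\varepsilon))^C)$, however fine the material or the load. With ReLU in place of the bilinear readout, the same holds for loads in the unit ball of $L^4$. By contrast, in dimension at least two, adapting a uniformly Lipschitz last layer on finitely many bounded shared features leaves a fixed positive error at every depth. The proof shows that products of Riesz transforms and bounded measurable functions collapse, in operator norm, to sums of terms with one Fourier multiplier each. The results concern representation, not training.

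## 1 Introduction

Meta-learning splits a model into a part shared by all tasks and a part refitted on each new one. In classification the refitted part is usually the last layer [1]. For physical systems, Zhang, You, Gao, Yu, Lee and Yu [2] proposed the opposite choice. Their method, MetaNO, shares the iterative and projection layers of a neural operator and refits the lifting layer. It needed far fewer measurements than last-layer methods in their experiments.

As a motivating example, consider specimens of a composite or of a biological tissue. Each has its own microstructure, which may be discontinuous and may vary on many length scales. A shared model is most useful if it remains adequate when the next specimen has finer structure than all earlier ones. The universality theorem of [2] does not give this. It holds on a fixed grid, with a channel count at least the number of nodes and one layer per step of a fixed-point solver. It also concerns an equation in which the hidden field can be divided out of the load. Heterogeneous conduction and elasticity are not of that form.

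The natural test is the operator norm in the energy space, because it weighs loads of all frequencies equally. Compactness arguments do not apply there. The solution operators are not compact, and the set of tasks is not even separable. This leads to our question: *can a first layer of bounded size and bounded weights absorb an arbitrary hidden field, for all loads and all resolutions at once, and how much of the shared network is then still needed?*

We answer it for linear elliptic laws of bounded contrast. The **main contributions** are:

- **One frozen Fourier layer suffices** on the torus (Theorem 3.3). It is a fixed bank of untruncated Riesz transforms, which depends on neither the hidden field nor the particular law. The bound holds for all $L^2$ loads with a bilinear readout, and for $L^4$-bounded loads with ReLU. For conduction, a Dirichlet domain with a controlled extension constant can also be stored in the lifting layer (Corollary 3.5).
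- **Depth collapses** (Theorem 3.4). Every product of Riesz transforms and bounded measurable functions is close in operator norm to a sum $\sum_j u_jK_jv_j$, with bounded functions $u_j,v_j$ and products $K_j$ of Riesz transforms. The number of terms does not depend on how rough the functions are.
- **The last layer cannot do this** (Theorem 4.1). For $d\ge2$, no shared network with finitely many bounded features, followed by uniformly Lipschitz task-wise heads, is uniformly accurate on two-phase conductors. Our one-layer model also fails if its lifting parameters are pointwise functions of the hidden field (Proposition 4.2).

## 2 Background and Related Work

### 2.1 Approximating Hidden Physics with Neural Operators

Fourier neural operators [3] are universal on compact sets of inputs [4], and one averaging layer is already enough for this [5]. The network in these results depends on the compact set.

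Bounds for elliptic equations are often obtained by unrolling an iterative solver [4, 6, 7]. The closest result of this kind is due to Nguyen and Schneider [8]. They approximate the cell problem of linear elasticity uniformly over all stiffness fields of bounded contrast, with untruncated multipliers. Their loads are constant macroscopic strains, and their depth grows with contrast and accuracy. Their network receives the stiffness as an input. Ours receives an adapted lifting layer, as in [2], and in return treats all loads with one Fourier layer.

### 2.2 Base Model: Fourier Neural Operators

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and write $\|\cdot\|$ for the $L^2$ norm and its operator norm. The base model of [2, 6] lifts an input $F$ to $h_0(x)=P(x)F(x)+p(x)$. It then applies $L$ layers
$$h_{l+1}=h_l+L^{-1}\sigma(Wh_l+Kh_l+c)$$
and ends with a pointwise projection. Here $K$ is a Fourier multiplier and $\sigma$ is the ReLU function. In first-layer adaptation only the fields $P$ and $p$ depend on the task. As in the theorems of [2, 8], all Fourier modes are kept.

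The Riesz transform $R_i$ has symbol $-\mathrm i\xi_i/|\xi|$, with value zero at $\xi=0$. We write $R^\alpha=R_1^{\alpha_1}\cdots R_d^{\alpha_d}$, with $R^0=I$, and set $\mathcal K_D=\{R^\alpha:|\alpha|\le D\}$.

### 2.3 Singular Integrals and Operator Compression

For regular coefficients, the calculus of Calderón and Zygmund [9] reduces a product of singular integrals to a single one, up to a smoothing remainder. Product-convolution expansions [10] also rely on regularity. For periodically oscillating coefficients, Avellaneda and Lin [11] compare the mixed Hessian of the Green function with a homogenized kernel multiplied by correctors on both sides. Our expansion has the same shape, without regularity or scale separation. Hierarchical compression [12, 13] allows measurable coefficients, but stores separate factors on each level of the mesh.

The proof borrows the Haar analysis of singular integrals from Figiel [14], stopping-time approximation from the corona constructions of [15, 16], and sparse averaging estimates of the type used by Lerner [17]. The new step is Proposition A.2, which places averages on infinitely many scales into finitely many channels with a small error in operator norm. The last-layer bound adapts the prefix argument for the greater-than problem in communication complexity [18].

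## 3 A Frozen One-Layer Neural Operator

A task $\eta$ consists of a law $\Gamma$ and a hidden field $a$. The law is the orthogonal projection of $L^2(\mathbb T^d;\mathbb R^m)$ onto the compatible fields. For a load $F$, the response $e=\mathcal G^\eta F$ is defined by
$$\Gamma e=e,\qquad \Gamma(ae-F)=0. \tag{1}$$
In conduction, $e=\nabla\phi$ and $\operatorname{div}(a\nabla\phi)=\operatorname{div}F$. The $L^2$ operator norm of $\mathcal G^\eta$ is then the norm from mean-zero $H^{-1}$ sources to $H^1$ solutions.

### 3.1 The Architecture

There are $w$ filter channels. Channel $j$ has an input index $i_j$, an output index $o_j$ and a multi-index $\alpha_j$. We call this list the *wiring*. It is shared by all tasks. A task supplies fields $u_j:\mathbb T^d\to\{0,1\}$ and $v_j:\mathbb T^d\to[-1,1]$.

1. **Lifting (task-wise).** Form $h_0=(v_jF_{i_j},\,u_j)_{j\le w}$. The $v_j$ are entries of $P$, and the $u_j$ are entries of $p$.
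2. **Fourier layer (frozen).** Compute $t_j=R^{\alpha_j}(v_jF_{i_j})$.
3. **Readout (frozen).** Return $\mathcal N^\eta F=\sum_j g(u_j,t_j)\,\mathbf e_{o_j}$, where $\mathbf e_o$ is a coordinate vector.

The bilinear readout is $g(u,t)=ut$. The ReLU readout is
$$g_H(u,t)=\sigma\big(t-H(1-u)\big)-\sigma\big(-t-H(1-u)\big).$$
With $g_H$, and $2w$ further channels initialized to zero, this is the base model with $L=1$ and a linear projection. The lifting layer acts on both sides of the Fourier multiplier, because its bias is carried forward by $W$.

### 3.2 Universal Solution Operator

Fix $d,m\ge1$, an even integer $s\ge2$, and $\kappa\ge2$.

**Assumption 3.1.** The operator $\Gamma$ has symbol $\Gamma(\xi/|\xi|)$, with value zero at $\xi=0$. For unit $\omega$, the matrix $\Gamma(\omega)$ is an orthogonal projection of $\mathbb R^m$. Its entries are homogeneous polynomials of degree $s$ in $\omega$.

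**Assumption 3.2.** The field $a:\mathbb T^d\to\mathbb R^{m\times m}$ is measurable, with $z\cdot a(x)z\ge|z|^2$ and $|a(x)z|\le\kappa|z|$ for all $x$ and $z$.

Under these assumptions (1) is uniquely solvable, by the Lax–Milgram lemma. Conduction has $\Gamma(\omega)=\omega\otimes\omega$. Elasticity acts on symmetric matrices by
$$\Gamma(\omega)z=z\omega\otimes\omega+\omega\otimes z\omega-(\omega\cdot z\omega)\,\omega\otimes\omega.$$
Doubling the last term gives Stokes flow. Terms of lower degree are brought to degree $s$ by factors $|\omega|^2$. The field $a$ need not be symmetric.

**Theorem 3.3 (Universal approximation with one frozen layer).** Let $0<\varepsilon\le1/2$. There are a wiring and a number $H$, depending only on $d,m,s,\kappa,\varepsilon$, with
$$w,H\le\exp\big((\kappa\log(2/\varepsilon))^C\big),\qquad |\alpha_j|\le C\kappa^2\log(2/\varepsilon),\qquad C=C(d,m,s),$$
such that every task satisfying Assumptions 3.1 and 3.2 has measurable lifting fields $u_j\in\{0,1\}$ and $v_j\in[-1,1]$ with the following properties.

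(a) With the bilinear readout, $\|\mathcal N^\eta F-\mathcal G^\eta F\|\le\varepsilon\|F\|$ for every $F\in L^2$.

(b) With the ReLU readout, $\|\mathcal N^\eta F-\mathcal G^\eta F\|\le\varepsilon$ whenever $\|F\|_{L^4}\le1$.

The theorem rests on a statement that involves no differential equation. Identify a function with the operator of multiplication by it, and define
$$\mathcal A(J,D)=\Big\{\sum_{j\le J}u_jK_jv_j:\ K_j\in\mathcal K_D,\ \|u_j\|_\infty\le1,\ \|v_j\|_\infty\le1\Big\}.$$
Larger coefficients are obtained by repeating terms. Thus $J$ controls both the width and the size of the weights.

**Theorem 3.4 (Collapse of depth).** Let $D\ge\max(d,2)$ and $0<\varepsilon\le1/2$. Let $A_1,\dots,A_n$ be operators of norm at most one on $L^2(\mathbb T^d;\mathbb R^m)$, with matrix entries in $\mathcal A(J_0,D)$. Then $A_1\cdots A_n$ is within $\varepsilon$, in operator norm, of an operator with entries in $\mathcal A(J,2nD)$, where
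$$\log J\le(2n)^{C(d)}\log(mJ_0D/\varepsilon).$$

In particular, the closed algebra generated by $L^\infty$ and the Riesz transforms is the closed *linear span* of the operators $uR^\alpha v$. A deep linear network with Riesz multipliers, even with task-wise bounded weights in every layer, can therefore be imitated by adapting the lifting of one frozen layer.

Both theorems are proved in Appendix A. The main point is to shorten a product $KcK'$. A stopping-time decomposition of $c$ reduces this product to sums of averages over a sparse family of cubes. Each average is a commutator of Riesz transforms with polynomials, so it needs only one Fourier layer. Two cubes can share a channel if they are far apart, either in space or in the number of cubes above them. A bounded number of channels then serves all scales.

The geometry can also be hidden. Say that an open set $\Omega\subset\mathbb T^d$ has *extension constant* $L_0\ge1$ if every $\phi\in H^1(\mathbb T^d)$ admits $\psi\in H^1_0(\Omega)$ with
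$$\|\nabla\phi-\nabla\psi\|\le L_0\|\nabla\phi\|_{L^2(\mathbb T^d\setminus\Omega)}.$$
Sobolev extension gives such a constant when $\Omega$ is Lipschitz and has a nonempty connected exterior.

**Corollary 3.5 (Hidden domains).** Consider all conduction tasks $\operatorname{div}(a\nabla\phi)=\operatorname{div}F$ in $\Omega$, with $\phi\in H^1_0(\Omega)$ and response $\nabla\phi$. Suppose that $a$ satisfies Assumption 3.2 and that $\Omega$ has extension constant $L_0$. Then conclusions (a) and (b) of Theorem 3.3 hold with one wiring for all such $a$ and $\Omega$, and with $w,H\le\exp((\kappa L_0/\varepsilon)^{C(d)})$.

## 4 Ablation Analysis

We now show that two features of the construction are needed. In this section $d\ge2$, the law is conduction, and a *two-phase task* is a scalar field $a$ with values in $\{1,\kappa\}$. The proofs are in Appendix B.

### 4.1 Adapting the Last Layer

The shared part below is an arbitrary map. It may be nonlinear and of any depth.

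**Theorem 4.1.** Let $w,L_0<\infty$. Let $h$ assign to each load with $|F|\le1$ a field $h[F]\in L^2(\mathbb T^d;\mathbb R^w)$ of norm at most $L_0$. For each two-phase task let $Q^a(x,z)$ be measurable in $x$ and $L_0$-Lipschitz in $z\in\mathbb R^w$. Then
$$\sup_a\ \sup_{|F|\equiv1}\ \big\|Q^a(\cdot,h[F])-\mathcal G^aF\big\|\ \ge\ \frac{\kappa-1}{4(\kappa+1)}.$$

These loads have unit norm in both $L^2$ and $L^4$. On the same tasks and loads, first-layer adaptation reaches any accuracy by Theorem 3.3. The case $h[F]=F$ shows that the one Fourier layer cannot be removed.

### 4.2 Lifting the Hidden Field Pointwise

**Proposition 4.2.** Take any wiring and the bilinear readout. Suppose that $u_j(x)$ and $v_j(x)$ are task-independent functions of the value $a(x)$. Then the supremum of $\|\mathcal N^a-\mathcal G^a\|$ over two-phase tasks is at least
$$\min_{\deg p\le2}\ \max_{0\le\theta\le1}\Big|\frac1{1+(\kappa-1)\theta}-p(\theta)\Big|>0.$$

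The adapted layer must therefore store nonlocal information about the specimen, as correctors do in homogenization.

## 5 Conclusion

For linear elliptic laws of bounded contrast, the first layer can absorb the whole task, uniformly in the load and the resolution. One fixed bank of Riesz transforms is the only nonlocal operation that has to be shared. Last-layer adaptation with bounded features and uniformly Lipschitz heads has no such property.

The width bound is large, and we do not know whether a polynomial in $1/\varepsilon$ suffices at fixed contrast. Our lifting fields are constructed from the task itself. We do not address their estimation from measurements, and the results do not cover nonlinear laws.

## References

[1] A. Raghu, M. Raghu, S. Bengio, O. Vinyals, Rapid learning or feature reuse? Towards understanding the effectiveness of MAML, ICLR, 2020.

[2] L. Zhang, H. You, T. Gao, M. Yu, C.-H. Lee, Y. Yu, MetaNO: How to transfer your knowledge on learning hidden physics, arXiv:2301.12095.

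[3] Z. Li et al., Fourier neural operator for parametric partial differential equations, ICLR, 2021.

[4] N. Kovachki, S. Lanthaler, S. Mishra, On universal approximation and error bounds for Fourier neural operators, J. Mach. Learn. Res. 22 (2021).

[5] S. Lanthaler, Z. Li, A. M. Stuart, Nonlocality and nonlinearity implies universality in operator learning, arXiv:2304.13221.

[6] H. You, Q. Zhang, C. J. Ross, C.-H. Lee, Y. Yu, Learning deep implicit Fourier neural operators (IFNOs) with applications to heterogeneous material modeling, Comput. Methods Appl. Mech. Engrg. 398 (2022).

[7] T. Marwah, A. Pokle, J. Z. Kolter, Z. C. Lipton, J. Lu, A. Risteski, Deep equilibrium based neural operators for steady-state PDEs, arXiv:2312.00234.

[8] B. H. Nguyen, M. Schneider, Universal Fourier neural operators for micromechanics, arXiv:2507.12233.

[9] A. P. Calderón, A. Zygmund, Singular integral operators and differential equations, Amer. J. Math. 79 (1957).

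[10] P. Escande, P. Weiss, Approximation of integral operators using product-convolution expansions, J. Math. Imaging Vision 58 (2017).

[11] M. Avellaneda, F.-H. Lin, $L^p$ bounds on singular integrals in homogenization, Comm. Pure Appl. Math. 44 (1991).

[12] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003).

[13] F. Schäfer, T. J. Sullivan, H. Owhadi, Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity, Multiscale Model. Simul. 19 (2021).

[14] T. Figiel, Singular integral operators: a martingale approach, in Geometry of Banach Spaces, Cambridge University Press, 1990.

[15] J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

[16] G. David, S. Semmes, Analysis of and on Uniformly Rectifiable Sets, AMS, 1993.

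[17] A. K. Lerner, A simple proof of the $A_2$ conjecture, Int. Math. Res. Not. (2013).

[18] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson, On data structures and asymmetric communication complexity, J. Comput. System Sci. 57 (1998).

[19] L. Grafakos, Classical Fourier Analysis and Modern Fourier Analysis, 3rd eds., Springer, 2014.

[20] E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

## Appendix A. Proofs of the Approximation Results

### A.1 Notation and Standard Facts

Functions are real, and distances are periodic and measured in the maximum norm. A cube $Q$ has sides parallel to the axes, centre $x_Q$ and side length $\ell(Q)$. Its concentric dilate is $tQ$, read as the whole torus if $t\ell(Q)\ge1$. The average of $F$ on $Q$ is $\langle F\rangle_Q$. The projection onto constants is $E=I+\sum_iR_i^2\in\mathcal A(d+1,2)$.

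Throughout, $D\ge\max(d,2)$. Constants $C$ and those implied by $O(\cdot)$ depend only on $d$, and $C_D$ denotes a constant at most $D^C$. We use the following classical facts for $K\in\mathcal K_D$.

**(F1)** We have $\|K\|\le1$, $K^*=\pm K$ and $\|K\|_{L^4\to L^4}\le C_D$. Off the diagonal, $K$ has a convolution kernel with $|k(z)|+|z||\nabla k(z)|\le C_D|z|^{-d}$ [19].

**(F2)** There is $c_0=c_0(d)>0$ such that $\|b\|_{BMO}\le c_0$ implies
$$\big\langle e^{|b-\langle b\rangle_B|}\big\rangle_B\le2\quad\text{for every cube }B,\qquad \int|KF|^2e^b\le C_D\int|F|^2e^b.$$
These are the John–Nirenberg inequality and the $A_2$-weighted bound for singular integrals [19].

The constants in (F1) and (F2) are polynomial in $D$ because they are controlled by a fixed number of derivatives of the symbol.

**(F3)** Let $Y_1,\dots,Y_r$ be an orthogonal basis of the homogeneous harmonic polynomials of degree $d$, scaled so that $\sum_jY_j(z)^2=|z|_2^{2d}$. On $\mathbb R^d$, the principal-value kernel $Y_j(z)|z|_2^{-2d}$ defines a real linear combination of the $R^\alpha$ with $|\alpha|=d$ [20, Chapter III, §3]. By Poisson summation, the kernel $k_j$ of the same combination on the torus differs from it by a smooth function near zero. Hence
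$$\sum_jk_j(z)Y_j(z)=1+O(|z|^d),\qquad 0<|z|\le1/10.$$

A set $\mathcal Q$ of dyadic cubes is *$\Lambda$-Carleson* if $\sum_{Q\in\mathcal Q,\,Q\subset P}|Q|\le\Lambda|P|$ for every dyadic $P$. Let $\mathcal M$ be the uncentred maximal operator over cubes, and put $F_Q^*=\inf_Q(\mathcal M|F|^{3/2})^{2/3}$. Integrating over level sets gives $\sum_{\mathcal Q}|Q|\inf_Qg\le\Lambda\int g$ for $g\ge0$. With the maximal theorem this yields
$$\sum_{Q\in\mathcal Q}|Q|(F_Q^*)^2\le C\Lambda\|F\|^2. \tag{A.1}$$
By Hölder's inequality,
$$\Big|\int gF\Big|\le t^d|Q|^{2/3}\|g\|_3F_Q^*\qquad\text{if }\operatorname{supp}g\subset tQ,\ t\ge1. \tag{A.2}$$
If each $f_Q$ is supported in $MQ$, duality now gives
$$\Big\|\sum_{Q\in\mathcal Q}f_Q\langle F\rangle_Q\Big\|\le C\Lambda M^d\,\sup_Q\big(|Q|^{-1/3}\|f_Q\|_3\big)\,\|F\|. \tag{A.3}$$

### A.2 Sparse Averages Fit into One Layer

The first lemma bounds the interference between cubes that share a channel.

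**Lemma A.1.** Let $P_i$ be cubes of side at most $1/10$ whose doubles are pairwise disjoint. Let $F_i,G_i$ be supported in $P_i$, with $\sum_iF_i$ and $\sum_iG_i$ in $L^2$. Then, for $K\in\mathcal K_D$,
$$\Big|\sum_{i\ne j}\langle KF_j,G_i\rangle\Big|\le C_D\Big(\sum_i\frac{\|F_i\|_1^2}{|P_i|}\Big)^{1/2}\Big(\sum_i\frac{\|G_i\|_1^2}{|P_i|}\Big)^{1/2}.$$

*Proof.* It suffices to treat finitely many cubes. Put $F_i'=\langle F_i\rangle_{P_i}1_{P_i}$ and $F^\sharp=\sum_i\langle|F_i|\rangle_{P_i}1_{P_i}$, and define $G_i'$ and $G^\sharp$ likewise. The claimed bound is $C_D\|F^\sharp\|\|G^\sharp\|$.

The function $F_j-F_j'$ has mean zero, so outside $2P_j$,
$$|K(F_j-F_j')(x)|\le C_D\|F_j\|_1\,\ell(P_j)\,|x-x_{P_j}|^{-d-1}.$$
For $i\ne j$, the right side varies by a bounded factor on $P_i$. Therefore
$$\sum_{i\ne j}|\langle K(F_j-F_j'),G_i\rangle|\le C_D\sum_j\|F_j\|_1\inf_{P_j}\mathcal MG^\sharp\le C_D\int F^\sharp\,\mathcal MG^\sharp.$$
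So we may replace $F_j$ by $F_j'$. The same argument for $K^*$ lets us replace $G_i$ by $G_i'$. What remains is
$$\Big\langle K\sum_jF_j',\sum_iG_i'\Big\rangle-\sum_i\langle KF_i',G_i'\rangle,$$
whose absolute value is at most $2\|F^\sharp\|\|G^\sharp\|$. ∎

**Proposition A.2.** Let $\Lambda,M\ge1$ and $0<\delta\le1/2$. Let $\mathcal Q$ be $\Lambda$-Carleson, and let $f_Q$ be supported in $MQ$ with $\|f_Q\|_4^4\le|Q|$. For $K\in\mathcal K_D$, the operator
$$TF=\sum_{Q\in\mathcal Q}f_Q\langle KF\rangle_Q$$
is within $\delta$ of $\mathcal A\big((D\Lambda M/\delta)^C,D\big)$.

*Proof.* Call a number *polynomial* if it is at most $(D\Lambda M/\delta)^C$. It is enough to reach error $C\delta$. We will choose polynomial parameters $M_1,H,M_2,n$, in this order.

**Step 0: reductions.** We have $\|f_Q1_{|f_Q|>t}\|_3^3\le|Q|/t$. By (A.3), we may truncate the $f_Q$ at a polynomial height. After dividing both $T$ and $\delta$ by that height, we may assume $|f_Q|\le1$.

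At most $CM_2^d$ dyadic cubes have $M_2\ell(Q)>1/10$. Each contributes an operator $f_QEg$ with $g=K^*1_Q/|Q|$. Since $\|g1_{|g|>t}\|\le\|g\|_4^2/t$, we can truncate all these $g$ at a polynomial height with total error $\delta$. Their contribution then has the required form. From now on these cubes are removed from $\mathcal Q$.

**Step 1: a one-layer formula for one average.** Put $\theta=\delta/(\Lambda M^d)$ and $B_Q=M_1Q$. We claim that, for almost every $x\in MQ$,
$$\langle KF\rangle_Q=KF(x)+\sum_{\iota}p_{\iota,Q}(x)\,K_\iota(q_{\iota,Q}F)(x)+O(\theta F_Q^*). \tag{A.4}$$
Here $\iota$ takes at most $C$ values, $K_\iota\in\mathcal K_D$ does not depend on $Q$, $|p_{\iota,Q}|\le1$, and $|q_{\iota,Q}|\le H1_{B_Q}$.

By (F1), the oscillation of $K(1_{B_Q^c}F)$ on $MQ$ is at most $C_D(M/M_1)F_Q^*$ when $M_1\ge4M$. Choose $M_1$ so that this is at most $\theta F_Q^*$. Then
$$\langle KF\rangle_Q=KF(x)-K(1_{B_Q}F)(x)+|Q|^{-1}\int_{B_Q}(K^*1_Q)F+O(\theta F_Q^*).$$
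The second term has the form required in (A.4).

In the third term, replace $1_{B_Q}K^*1_Q$ by its truncation $g_Q$ at height $H_1$. By (F1) and (A.2), the error is at most $C_DM_1^dH_1^{-1/3}F_Q^*$. A polynomial $H_1$ makes this at most $\theta F_Q^*$. Next, (F3) gives
$$|Q|^{-1}\!\int g_QF=|Q|^{-1}\sum_j\int k_j(x-y)Y_j(x-y)g_Q(y)F(y)\,dy+O\big(H_1M_1^{2d}M_2^{-d}F_Q^*\big).$$
We require $M_2$ to be so large that the last error is $O(\theta F_Q^*)$. Put $\hat x=(x-x_Q)/\ell(B_Q)$, and define $\hat y$ likewise. Then $|Q|^{-1}Y_j(x-y)=M_1^dY_j(\hat x-\hat y)$. Expanding this polynomial in monomials of $\hat x$ and $\hat y$ proves (A.4), with $H=CH_1M_1^d$.

The number $H$ does not depend on $M_2$. We now fix a polynomial $M_2\ge2M_1$ that also satisfies
$$C_DH\Lambda M_1^{2d}M_2^{-d}\le\delta, \tag{A.5}$$
where $C_D$ is the constant in Lemma A.1.

**Step 2: a function that counts nested cubes.** Let $\hat Q$ be the closed cube $M_2Q$. Choose $\varphi_Q$ with $1_{\hat Q}\le\varphi_Q\le1_{2\hat Q}$ and Lipschitz constant $C/\ell(\hat Q)$. Define
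$$N=\sum_{Q\in\mathcal Q}\varphi_Q,\qquad N_Q=\langle N\rangle_{\hat Q},\qquad\beta=C\Lambda M_2^d,$$
with $C$ large.

Fix a cube $B$. By the Carleson condition, the terms of $N$ with $\ell(\hat Q)\le\ell(B)$ have total average at most $\beta$ on $B$. At each larger dyadic scale, at most $CM_2^d$ terms are nonzero on $B$, and each oscillates there by at most $C\ell(B)/\ell(\hat Q)$. So the sum of the larger terms oscillates by at most $\beta$ on $B$. It follows that $\|N\|_{BMO}\le3\beta$. With $\gamma=c_0/(6\beta)$, fact (F2) applies to $\pm\gamma N$ and to $-\gamma|N-N_Q|$.

We also have, for every $x$ and $t$,
$$\#\{Q:\ x\in\hat Q,\ t\le N_Q\le t+\beta\}\le5\beta. \tag{A.6}$$
To see this, put $\nu_Q=\sum_{\ell(R)>\ell(Q)}\varphi_R(x)$. The preceding estimates with $B=\hat Q$ give $-\beta\le N_Q-\nu_Q\le2\beta$ whenever $x\in\hat Q$. Take $r$ cubes from the set in (A.6), with $Q$ a smallest and $Q'$ a largest one. At most $\beta$ of them have the size of $Q$. Hence $r-\beta\le\nu_Q-\nu_{Q'}\le4\beta$, which proves (A.6).

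**Step 3: reduction to bounded overlap.** For $n\ge\beta$, put
$$X_Q=MQ\cap\{|N-N_Q|\le n\},\qquad X_Q'=B_Q\cap\{|N-N_Q|\le2n\}.$$
By (A.6), $\sum_Q1_{X_Q'}\le Cn$. Call an error *negligible* if it is at most a polynomial number times $ne^{-\gamma n/3}$. Since $1/\gamma$ is polynomial, a polynomial $n\ge1/\gamma$ makes all such errors at most $\delta$.

By (F2), $|MQ\setminus X_Q|\le2e^{-\gamma n}|\hat Q|$. By (A.3), replacing $f_Q$ with $f_Q1_{X_Q}$ in $T$ causes a negligible error. Now insert (A.4). Its remainders contribute at most $C\theta\Lambda M^d\|F\|=C\delta\|F\|$, by duality and (A.1). Its first term contributes $(\sum_Qf_Q1_{X_Q})K$, which lies in $\mathcal A(Cn,D)$.

Fix one of the remaining indices $\iota$ and drop it from the notation. The corresponding operator is $\sum_Qu_QKq_Q$, where $|u_Q|\le1_{X_Q}$. Put $v_Q=q_Q1_{X_Q'}$. The weighted bound in (F2) gives
$$\|1_{X_Q}K((q_Q-v_Q)F)\|^2\le C_DH^2e^{\gamma n}\int_{B_Q\setminus X_Q'}|F|^2e^{-\gamma|N-N_Q|}.$$
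By (A.6),
$$\sum_Q1_{B_Q\setminus X_Q'}\,e^{-\gamma|N-N_Q|}\le C\beta e^{-2\gamma n}.$$
The sets $X_Q$ overlap at most $Cn$ times. So the squared norm of $\sum_Qu_QK(q_Q-v_Q)$ is at most $C_DH^2n\beta e^{-\gamma n}$, and this error is negligible. It remains to approximate
$$T'=\sum_Qu_QKv_Q,\qquad |u_Q|\le1_{X_Q'},\quad|v_Q|\le H1_{X_Q'}.$$

**Step 4: sharing channels.** Define the *level* of $Q$ as $\lfloor N_Q/n\rfloor$. By (A.6), the cubes $\hat Q$ of one level overlap at most $Cn$ times. Label them greedily in order of decreasing size, so that intersecting cubes receive different labels. An earlier cube that meets $\hat Q$ contains a corner of $\hat Q$, so $Cn$ labels suffice.

The *colour* of $Q$ is its label together with its level modulo 7. There are at most $Cn$ colours. If $Q$ has level $l$, then
$$X_Q'\subset Z_l:=\{(l-2)n\le N<(l+3)n\}.$$
Hence the sets $X_Q'$ of one colour are pairwise disjoint. Let $u^i$ and $v^i$ be the sums of the $u_Q$ and the $v_Q$ of colour $i$. Then $\sum_iu^iKv^i\in\mathcal A(CnH,D)$. Its difference from $T'$ consists of the terms $u_QKv_R$ with $Q\ne R$ of the same colour.

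*Pairs of different levels.* The weights $e^{\pm\gamma N}$ give
$$\|1_{Z_l}K1_{Z_{l'}}\|\le C_De^{-\gamma n(|l-l'|-5)/2}.$$
For one colour and a fixed value of $l-l'\in7\mathbb Z\setminus\{0\}$, these blocks have disjoint input supports and disjoint output supports. Summing over $l-l'$ and over the colours gives at most $C_DnHe^{-\gamma n}$, which is negligible.

*Pairs of the same level.* For one colour and one level, the cubes $\hat Q$ are disjoint. Apply Lemma A.1 to the cubes $\frac12\hat Q$ and the functions $v_QF$ and $u_QG$. We have
$$\frac{\|v_QF\|_1^2}{|\hat Q|}\le H^2M_1^{2d}M_2^{-d}\,|Q|(F_Q^*)^2,$$
and the same bound holds for $u_QG$ without the factor $H^2$. Sum over all colours and levels by the Cauchy–Schwarz inequality. Each cube occurs once, so (A.1) and (A.5) bound the total by $C\delta\|F\|\|G\|$. This bound does not involve $n$, so the choice of parameters is consistent. ∎

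### A.3 Two Fourier Layers Reduce to One

For a dyadic cube $I$, let $\Delta_I$ be the orthogonal projection onto the mean-zero functions that are supported in $I$ and constant on its children. We write $h_I$ for any of the $2^d-1$ normalized Haar functions spanning its range.

For $M\ge2$, call two dyadic cubes *$M$-close* if their side lengths differ by a factor at most $M$ and their distance is at most $M$ times the larger side. Let $K_M$ vanish on constants. Its Haar matrix is that of $K$ on $M$-close pairs, and zero elsewhere. The next estimate is of the type introduced in [14].

**Lemma A.3.** For $K\in\mathcal K_D$, the norm of $K-K_M$ on mean-zero functions is at most $C_DM^{-1/3}$. Moreover, $\|K_M\|_{L^4\to L^4}\le M^C$.

*Proof.* The function $Kh_I$ has mean zero and norm at most one. Outside $3I$ it is bounded by $C_D|I|^{1/2}\ell(I)|x-x_I|^{-d-1}$. Thus
$$\int_{|x-x_I|\ge t}|Kh_I|\le C_D|I|^{1/2}\min(1,\ell(I)/t). \tag{A.7}$$
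Fix $r\ge0$, and consider the entries $|\langle Kh_I,h_J\rangle|$ with $\ell(J)=2^r\ell(I)$.

By (A.7), their sum over $J$ is at most $C_D2^{-rd/2}$. Restricting to $\operatorname{dist}(I,J)>M\ell(J)$ gains a factor $1/M$.

For the sum over $I$, let $t_I$ be the distance from $x_I$ to the faces of the dyadic grid of side $\ell(J)/2$. The function $h_J$ is constant within distance $t_I$ of $x_I$. Subtracting this constant and using (A.7), we bound the contribution of the cubes $I\subset3J$ by
$$C_D2^{-rd/2}\sum_{I\subset3J}\min(1,\ell(I)/t_I)\le C_D2^{rd/2}(1+r)2^{-r}.$$
By the pointwise bound on $Kh_I$, the other cubes contribute at most $C_D2^{rd/2}2^{-r}$.

Schur's test therefore bounds this part of the matrix by $C_D((1+r)2^{-r})^{1/2}$, with an extra factor $M^{-1/2}$ for the distant pairs. Sum over all pairs with $2^r>M$, and over the distant pairs for the other $r$. The result is at most $C_DM^{-1/3}$. The pairs with $\ell(I)>\ell(J)$ are covered by $K^*=\pm K$.

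For the $L^4$ bound, put $\Delta^k=\sum_{\ell(I)=2^{-k}}\Delta_I$. The entries of $K_M$ are at most one in absolute value, so
$$|\Delta^kK_MF|\le M^C\sum_{|j-k|\le\log_2M}\mathcal M(\Delta^jF).$$
The dyadic square-function inequality and the Fefferman–Stein maximal inequality in $L^4(\ell^2)$ [19] finish the proof. ∎

**Proposition A.4.** Let $K,K'\in\mathcal K_D$, $\|c\|_\infty\le1$ and $0<\delta\le1/2$. Then $KcK'$ is within $\delta$ of $\mathcal A((D/\delta)^C,2D)$.

*Proof.* It is again enough to reach error $C\delta$. *Polynomial* now means at most $(D/\delta)^C$. By rescaling, Proposition A.2 also applies when $\|f_Q\|_4^4/|Q|$ is polynomial.

**Step 1: paraproducts.** Telescoping the product of the dyadic martingales of $c$ and $F$ gives the operator identity
$$c=\langle c\rangle_{\mathbb T^d}E+\Pi+\Pi^*+\Theta,$$
where
$$\Pi F=\sum_I\langle F\rangle_I\,\Delta_Ic,\qquad\Theta F=\sum_I\Big(\langle c\rangle_I\Delta_IF+\Delta_I\big((\Delta_Ic)(\Delta_IF)\big)\Big).$$
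We have $\sum_{I\subset P}\|\Delta_Ic\|^2\le|P|$ for every dyadic $P$. The dyadic Carleson embedding therefore gives $\|\Pi\|\le C$.

**Step 2: stopping trees.** We partition the dyadic cubes into trees $\mathcal T_Q$, starting from the top $Q=\mathbb T^d$. The tree $\mathcal T_Q$ contains $Q$. It contains $I\subsetneq Q$ if it contains the parent of $I$ and
$$|\langle c\rangle_I-\langle c\rangle_Q|\le\delta,\qquad\sum_{I\subset I'\subset Q}\|\Delta_{I'}c\|_\infty^2\le\delta^2. \tag{A.8}$$
The sum includes $I'=I$ and $I'=Q$. The maximal subcubes of $Q$ outside $\mathcal T_Q$ form a set $\mathcal C_Q$ and become new tops. Let $\mathcal Q$ be the set of all tops. Put $c_Q=\sum_{I\in\mathcal T_Q}\Delta_Ic$, so that $|c_Q|\le2\cdot1_Q$.

Every $P\in\mathcal C_Q$ violates (A.8), and $c_Q=\langle c\rangle_P-\langle c\rangle_Q$ on $P$. Since $|I|\|\Delta_Ic\|_\infty^2\le2^d\|\Delta_Ic\|^2$, we obtain
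$$\delta^2\sum_{P\in\mathcal C_Q}|P|\le C\sum_{I\in\mathcal T_Q\cup\mathcal C_Q}\|\Delta_Ic\|^2.$$
Sum this over the tops inside a given dyadic cube, and add the measure of the maximal ones. It follows that $\mathcal Q$ is $C\delta^{-2}$-Carleson.

**Step 3: freezing the averages on each tree.** Define
$$\Pi'F=\sum_{Q\in\mathcal Q}c_Q\langle F\rangle_Q,\qquad F_Q=\sum_{I\in\mathcal T_Q}\Delta_IF.$$
For $I\in\mathcal T_Q$ we have $\langle F\rangle_I-\langle F\rangle_Q=\langle F_Q\rangle_I$. Hence
$$\|(\Pi-\Pi')F\|^2=\sum_Q\sum_{I\in\mathcal T_Q}\|\Delta_Ic\|^2\langle F_Q\rangle_I^2\le\delta^2\sum_Q\|\mathcal MF_Q\|^2\le C\delta^2\|F\|^2.$$
Here trees with one element contribute zero, and on the other trees we used (A.8).

Call $I$ *bad* if $\|\Delta_Ic\|_\infty>\delta$. By (A.8), a bad cube forms a tree by itself. Put
$$\Theta'F=\sum_Q\langle c\rangle_QF_Q,\qquad\Theta''F=\sum_{I\text{ bad}}\Delta_I\big((\Delta_Ic)(\Delta_IF)\big).$$
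These operators and $\Theta$ are block diagonal with respect to the $\Delta_I$. Comparing blocks gives $\|\Theta'\|\le1$, $\|\Theta''\|\le2$ and $\|\Theta-\Theta'-\Theta''\|\le2\delta$.

Let $z_P=\langle c\rangle_P-\langle c\rangle_Q$ for $P\in\mathcal C_Q$, and let $z_{\mathbb T^d}=\langle c\rangle_{\mathbb T^d}$. The sum $c'=\sum_{Q\in\mathcal Q}z_Q1_Q$ has finitely many nonzero terms almost everywhere. It telescopes, so $|c'|\le1$. Testing on constants and on Haar functions shows that
$$\Theta'F=c'F-\sum_{Q\in\mathcal Q}z_Q1_Q\langle F\rangle_Q. \tag{A.9}$$

**Step 4: the boundaries of the trees.** By Lemma A.3, there is a polynomial $M$ for which $K-K_M$ and $K'-K'_M$ have norm at most $\delta$ on mean-zero functions. Let $\mathcal B$ be the set of cubes that are $M$-close to a cube in another tree. It contains all bad cubes. We claim that $\mathcal B$ is Carleson with a polynomial constant.

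If $I$ and $J$ lie in different trees, some top $Q$ contains exactly one of them. If they are also $M$-close, then
$$\ell(I)\le M\ell(Q),\qquad\operatorname{dist}(I,\partial Q)\le CM^2\ell(I). \tag{A.10}$$
For fixed $Q$, the cubes satisfying (A.10) have total measure at most $M^C|Q|$, by a geometric sum over their sizes.

Now fix a dyadic $P$ and consider the cubes $I\in\mathcal B$ inside $P$. The relevant tops with $\ell(Q)\le\ell(P)$ lie in $CM^2P$, so they account for measure at most $M^C\delta^{-2}|P|$. If $\ell(Q)>\ell(P)$, then $\partial Q$ does not enter the interior of $P$, so (A.10) holds with $P$ in place of $Q$. All these larger tops together account for at most $M^C|P|$. This proves the claim.

**Step 5: assembling the terms.** Up to an error $C\delta$, the operator $KcK'$ is the sum of a bounded multiple of $E$ and the operators
$$K\Pi'K',\qquad K\Pi'^*K',\qquad K(\Theta'+\Theta'')K'.$$

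The first is within $C\delta$ of
$$F\mapsto\sum_{Q\in\mathcal Q}(K_Mc_Q)\langle K'F\rangle_Q.$$
The function $K_Mc_Q$ is supported in $CM^2Q$ and has $L^4$ norm at most $M^C|Q|^{1/4}$. So Proposition A.2 applies.

The second is the adjoint of an operator of the first kind, and $\mathcal A(J,D)$ is closed under adjoints.

For the third, put $S=K_M\Theta'-\Theta'K_M+K_M\Theta''$. Both $\Theta'$ and $\Theta''$ vanish on constants and have mean-zero range. Therefore
$$\big\|K(\Theta'+\Theta'')K'-\Theta'KK'-SK'\big\|\le C\delta.$$
Since $KK'\in\mathcal K_{2D}$, formula (A.9) and Proposition A.2 handle $\Theta'KK'$.

Finally, the Haar entries of $S$ are bounded by $C$ and are supported on $M$-close pairs. Also $S\Delta_I=0$ unless $I\in\mathcal B$. Hence
$$SK'F=\sum_{I\in\mathcal B}\ \sum_{P\text{ child of }I}(S\Delta_I1_P)\,\langle K'F\rangle_P.$$
Each function $S\Delta_I1_P$ is bounded by $M^C$ and supported in $CM^2P$. By Step 4, these cubes $P$ form a Carleson set with a polynomial constant. Proposition A.2 applies once more. ∎

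### A.4 Proof of Theorem 3.4

Pad the product with identities to length $2^t<2n$, and multiply along a balanced binary tree. Put $\theta=\varepsilon3^{-t}$. Suppose that each block of $2^i$ factors has an approximation with error $\epsilon_i\le1$ and entries in $\mathcal A(J_i,2^iD)$. Initially $\epsilon_0=0$.

An entry of the product of two such approximations is a sum of at most $mJ_i^2$ operators $uK(vu')K'v'$. Apply Proposition A.4 to each middle part $K(vu')K'$, with $\delta=\theta/(m^2J_i^2)$. The error in the whole matrix is at most $\theta$. Thus
$$\epsilon_{i+1}\le3\epsilon_i+\theta,\qquad J_{i+1}\le mJ_i^2\big(2^iDm^2J_i^2/\theta\big)^C.$$
The first recursion gives $\epsilon_i\le3^i\theta\le\varepsilon$. By the second, $\log(2^tmDJ_i/\theta)$ grows by at most a factor $C$ in each step. After $t$ steps this gives the stated bound on $J$. ∎

### A.5 Proof of Theorem 3.3

Put $\tau=\kappa^{-2}$ and $B=\Gamma(I-\tau a)$. Assumption 3.2 gives $\|B\|^2\le1-\kappa^{-2}$. Equation (1) is equivalent to $e=Be+\tau\Gamma F$. With $n=\lceil2\kappa^2\log(8/\varepsilon)\rceil$, it follows that
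$$\Big\|\mathcal G^\eta-\tau\sum_{k<n}B^k\Gamma\Big\|\le2e^{-n/(2\kappa^2)}\le\varepsilon/4.$$

The entries of $\Gamma(\omega)$ are homogeneous polynomials of even degree $s$, bounded by one on the sphere. Their coefficients are therefore bounded in terms of $d$ and $s$. So $B$ and $\Gamma$ have entries in $\mathcal A(J_0,D)$, with $D=\max(d,s)$ and $J_0=J_0(d,m,s)$.

Apply Theorem 3.4 to each $B^k\Gamma$ with accuracy $\varepsilon/(8n)$. We obtain an operator within $3\varepsilon/8$ of $\mathcal G^\eta$ whose entries lie in $\mathcal A(J,2nD)$. Here $J$ does not depend on the task, and $\log J\le(\kappa\log(2/\varepsilon))^{C(d,m,s)}$.

Next we make the output fields binary. Any $u$ with $|u|\le1$ is uniformly within $1/r$ of
$$r^{-1}\sum_{i=1}^r\big(1_{u\ge i/r}-1_{u\le-i/r}\big).$$
Take $r=\lceil8mJ/\varepsilon\rceil$, and move the factors $\pm1/r$ into the input fields. This adds an error of at most $\varepsilon/8$.

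Let the wiring contain $2rJ$ channels for each triple $(i,o,\alpha)$ with $i,o\le m$ and $|\alpha|\le2nD$. Set unused channels to zero. This wiring does not depend on the task and has the stated size. It gives (a) with error $\varepsilon/2$.

For (b), note that $|g_H(u,t)-ut|\le t^2/H$ when $u\in\{0,1\}$. If $\|F\|_4\le1$, then $\|t_j\|_4^2\le C_{2nD}$ by (F1). The two readouts therefore differ by at most $wC_{2nD}/H$ in $L^2$. Choose $H=2wC_{2nD}/\varepsilon$. ∎

### A.6 Proof of Corollary 3.5

Put $t=(2(1+\kappa)L_0/\varepsilon)^2$, and extend $a$ by $tI$ outside $\Omega$. Let $\phi$ solve the periodic problem with load $1_\Omega F$, and let $\phi_0$ be the Dirichlet solution. Testing with $\phi$ gives $t\|\nabla\phi\|^2_{L^2(\mathbb T^d\setminus\Omega)}\le\|F\|^2$. So there is $\psi\in H^1_0(\Omega)$ with $\|\nabla(\phi-\psi)\|\le L_0t^{-1/2}\|F\|$.

Testing both equations with $\psi-\phi_0$ gives $\|\nabla(\psi-\phi_0)\|\le\kappa\|\nabla(\phi-\psi)\|$. Hence $\|\nabla(\phi-\phi_0)\|\le\varepsilon\|F\|/2$. Now apply Theorem 3.3 with contrast $t$ and accuracy $\varepsilon/2$, and multiply each $v_j$ by $1_\Omega$. ∎

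## Appendix B. Proofs of the Ablation Results

For any $V\in L^2$, testing (1) with $\mathcal G^aF-\Gamma V$ gives
$$\|\mathcal G^aF-V\|\le(1+\kappa)\|V-\Gamma V\|+\|\Gamma(aV-F)\|. \tag{B.1}$$
Let $F=f(px_1)\mathbf e_1$ and $a=A(qx_2)$, with positive integers $p,q$. Here $f$ and $A$ are fixed bounded periodic profiles, $f$ has mean zero, and $A$ takes values in $\{1,\kappa\}$ and has mean $\bar A$. Then
$$\|\mathcal G^aF-F/a\|\to0\ \text{ as }p/q\to\infty,\qquad\|\mathcal G^aF-F/\bar A\|\to0\ \text{ as }q/p\to\infty. \tag{B.2}$$
For the first limit take $V=F/a$. Then $aV-F=0$, and each frequency of $V$ becomes parallel to $\mathbf e_1$. For the second take $V=F/\bar A$. Then $\Gamma V=V$, and each frequency of $aV-F$ becomes orthogonal to $\mathbf e_1$. In both cases the right side of (B.1) tends to zero, by Parseval's identity and dominated convergence.

### B.1 Proof of Theorem 4.1

Let $f$ take the values $\pm1$, and let $A$ take the values $1$ and $\kappa$, on the two halves of the period. For integers $n,T$ and $0\le k,l<2^n$, put
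$$F_k=f(T^{2k+2}x_1)\mathbf e_1,\qquad a_l=A(T^{2l+1}x_2),\qquad r_{k,l}=\begin{cases}1/a_l,&k\ge l,\\ 2/(1+\kappa),&k<l.\end{cases}$$
By (B.2), $\|F_k\cdot\mathcal G^{a_l}F_k-r_{k,l}\|\to0$ as $T\to\infty$. Where $a_l=1$, the two possible values of $r_{k,l}$ differ by $\rho=(\kappa-1)/(\kappa+1)$.

Choose $x\in\mathbb T^d$, $k<2^n$ and $j\in\{1,\dots,n\}$ independently and uniformly. Write $k$ with $n$ binary digits. Let $l$ have the same first $j-1$ digits as $k$, followed by a one and then zeros. Then $k\ge l$ exactly when the $j$th digit of $k$ is one.

Fix $0<\delta<\rho/2$ and a finite $\delta/L_0$-net of the ball of radius $L_0/\delta$ in $\mathbb R^w$. Let $z$ be a nearest net point to $h[F_k](x)$, with ties broken by a fixed rule. Outside an event of probability $\delta^2$, the number
$$\hat r=F_k(x)\cdot Q^{a_l}(x,z)$$
is within $\delta$ of $F_k(x)\cdot Q^{a_l}(x,h[F_k](x))$. The label $(F_k(x),z)$ takes at most $n_0$ values, with $n_0$ independent of $n$ and $T$.

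For fixed $x$, let $\pi_i$ be the conditional law of the label given the first $i$ digits of $k$. This is a martingale of probability vectors, so $\sum_i\mathbb E\|\pi_i-\pi_{i-1}\|_{\ell^2}^2\le1$. Averaging over $j$ gives
$$\mathbb E\|\pi_j-\pi_{j-1}\|_{\ell^1}\le\sqrt{n_0/n}.$$

Now condition on $x$, on $j$ and on the first $j-1$ digits. This fixes $l$ and $a_l(x)$. The two equally likely values of the $j$th digit give label laws at total variation distance $\|\pi_j-\pi_{j-1}\|_{\ell^1}$. So any guess of that digit from the label is wrong with probability at least $\frac12-\frac12\|\pi_j-\pi_{j-1}\|_{\ell^1}$.

Guess "one" when $\hat r$ is closer to $1$ than to $2/(1+\kappa)$. With probability at least $\frac14-\frac12\sqrt{n_0/n}$, we have $a_l(x)=1$ and the guess is wrong. In that case $|\hat r-r_{k,l}(x)|\ge\rho/2$. Consequently
$$\mathbb E\big|F_k\cdot Q^{a_l}(x,h[F_k])-r_{k,l}\big|^2\ge(\rho/2-\delta)^2\Big(\tfrac14-\tfrac12\sqrt{n_0/n}-\delta^2\Big).$$
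Let $T\to\infty$, then $n\to\infty$, and then $\delta\to0$. The worst-case error is at least $\rho/4$. ∎

### B.2 Proof of Proposition 4.2

Let $\chi$ be the periodic indicator of $[0,\theta)$. Take $a=1+(\kappa-1)\chi(qx_2)$ and $F=f\mathbf e_1$, with $f=\sqrt2\cos(2\pi x_1)$. By (B.2),
$$\langle\mathcal G^aF,F\rangle\to\frac1{1+(\kappa-1)\theta}\qquad(q\to\infty).$$

Each pair of lifting fields has the form $u=u_0+u_1\chi(qx_2)$ and $v=v_0+v_1\chi(qx_2)$, with constants independent of $\theta$ and $q$. Let $K=R^\alpha$ have symbol $\mu$. Parseval's identity gives
$$\langle uK(vf),f\rangle\to(u_0+u_1\theta)(v_0+v_1\theta)\langle Kf,f\rangle+u_1v_1\,\theta(1-\theta)\,\frac{\mu(\mathbf e_2)+\mu(-\mathbf e_2)}2.$$
So $\langle\mathcal N^aF,F\rangle$ tends to a polynomial of degree at most two in $\theta$. Since $\|F\|=1$, the claimed bound follows. It is positive because $1/(1+(\kappa-1)\theta)$ is not such a polynomial. ∎
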